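# The Time Lost by the Filter Factor in m-Order Time Optimal Control of a Discrete System

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han's filter factor $n_0\ge1$ applies a time optimal synthesis function designed for the step $n_0h$ to a system whose step is $h$. We determine how much time this costs for the Euler-discretized chain of $m\ge2$ integrators with bounded input, constant target and no noise. We use the exact synthesis function of Desoer–Wing type, which is $fsun()$ when $m=2$, and measure time in units of $n_0h$. First, the closed loop is globally asymptotically stable for all $m$ and $n_0$. Secondly, a state that needs $k$ design steps reaches the linear region in time at most $k+O(\sqrt k)$, uniformly in $n_0$. Finally, we find the largest excess of this settling time over the true minimum time, among states with minimum time at most $T$. For fixed $n_0>1$ and $T\to\infty$, it is $\frac12(1-1/n_0)\ln T+O(1)$ for $m=2$, of exact order $\sqrt T$ for $m=3$, and of exact order $T^{(m-3)/(m-2)}$ for $m\ge4$.

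## 1. Introduction

Consider the m-order discrete system

$$X_i(n+1)=X_i(n)+hX_{i+1}(n)\quad(i<m),\qquad X_m(n+1)=X_m(n)+hU(n),\qquad |U|\le r. \tag{1}$$

For $m=2$, Han obtained the synthesis function $fhan()$ and reduced its sensitivity to noise by replacing $h$ with a larger number $n_0h$ in the feedback only (Han, 2008). The exact 2nd-order function $fsun()$ is due to Sun and Sun (2010). Xiao (2018) carried the filter factor $n_0$ to every order and analyzed it in the linear case, where it causes a delay of about $mn_0h$. That analysis leaves two questions about the saturated loop:

1) The feedback is now designed for the wrong system. Does it still stabilize (1) globally?

2) How much of its time optimality survives?

The closest results known to us are the following. Convergence of 2nd-order time optimal tracking differentiators is studied in (Zhang et al., 2021). Continuous proximate time optimal controllers, with stability proofs, exist for orders two and three (Workman, Kosut, & Franklin, 1987; Pao & Franklin, 1993; Kalyon, 2002). Ancona and Hermosilla (2020) construct nearly optimal continuous feedbacks around switching manifolds. Gautam and Nicotra (2023) prove local stability of predictive control whose design step exceeds its sampling step, and Angelov, Domínguez Corella and Veliov (2025) bound the error of predictive control on a fixed horizon. Both of these papers assume regularity of the optimal control problem. Error estimates for the minimum time function (Baier & Le, 2015) compare two models, but do not bound the settling time when one model's feedback drives the other.

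In this paper we answer both questions for every order. Put $\theta=1/n_0$ and take $n_0h$ as the unit of time. Let $T_*(x)$ be the minimum time in which (1) can be steered from $x$ to the origin. Let $T_s(x)$ be the time at which the filtered loop enters its linear region (Definition 3.4). The time loss is

$$\Delta(T)=\sup\{T_s(x)-T_*(x):\ T_*(x)\le T\}. \tag{2}$$

We prove that the loop is always globally asymptotically stable and that, for fixed $n_0>1$ and $T\to\infty$,

$$\Delta(T)=\tfrac{1-\theta}{2}\ln T+O(1)\ \ (m=2),\qquad \Delta(T)\asymp\sqrt T\ \ (m=3),\qquad \Delta(T)\asymp T^{\frac{m-3}{m-2}}\ \ (m\ge4).$$

The upper bounds are uniform in $n_0$. Thus the filtered law is a continuous, asymptotically time optimal feedback of every order, although its worst delay is unbounded.

These results concern the exact synthesis function of Section 3. It agrees with the formula $fxiao()$ of (Xiao, 2018) when $m=2$ and near the origin, but not in general (Example 3.3).

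Section 2 translates the problem into polynomials, and Section 3 proves stability. Section 4 treats the 2nd-order system. Sections 5 and 6 give the settling time and the time loss of the m-order system.

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $m$ from now on.

## 2. Basic concepts and some polynomial lemmas

Put $x_i=X_i/(r(n_0h)^{m-i+1})$ and $u=U/r$. Let $N$ be the upper shift matrix and $b=(0,\dots,0,1)^T$. Then (1) becomes

$$x_{t+\theta}=A_\theta x_t+\theta bu,\qquad A_\theta=I+\theta N,\qquad |u|\le1. \tag{3}$$

Times of (3) are multiples of $\theta$, and sums over $s$ run over such multiples. The *design system* is (3) with $\theta=1$, and $A=A_1$.

**Definition 2.1.** Let $\mathcal P$ be the space of real polynomials of degree less than $m$. For $\lambda\in\mathbb R^m$ define $p,\hat p\in\mathcal P$ by

$$p(j)=-\lambda^TA^{-j}b,\qquad \hat p(j\theta)=-\lambda^TA_\theta^{-j}b\qquad(j\in\mathbb Z).$$

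Both correspondences are bijective. We write $\langle x,p\rangle=\lambda^Tx$.

A finite input sequence $u_1,u_2,\dots$ steers $x$ to the origin in the design system if and only if the first identity below holds for all $p$. We then say that it *represents* $x$. An input $\nu(\theta),\nu(2\theta),\dots$ does so in (3) if and only if the second holds for all $p$:

$$\langle x,p\rangle=\sum_{j\ge1}u_jp(j),\qquad\qquad \langle x,p\rangle=\theta\sum_{s>0}\nu(s)\hat p(s). \tag{4}$$

**Definition 2.2.** For real $K\ge0$ let $w_K(j)=\min\{1,(K-j+1)_+\}$. The isochronous region $G(K)$ consists of the states represented by sequences with $|u_j|\le w_K(j)$. Put $\tau(x)=\min\{K:x\in G(K)\}$ and

$$H_K(p)=\sum_{j\ge1}w_K(j)|p(j)|,\qquad \hat H_T(p)=\theta\sum_{0<s\le T}|\hat p(s)|.$$

The least number of design steps is $\lceil\tau(x)\rceil$. Since $H_K$ and $\hat H_T$ are support functions,

$$\tau(x)\le K\iff\langle x,p\rangle\le H_K(p)\ \ \forall p,\qquad T_*(x)\le T\iff\langle x,p\rangle\le\hat H_T(p)\ \ \forall p. \tag{5}$$

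**Lemma 2.3.** Put $\|p\|_{a,\delta}=\sum_i\delta^i|p^{(i)}(a)|/i!$. Let $p\in\mathcal P$ have degree $n$.

1) If $R\ge1$, $\zeta\in\mathbb C$ and $|\zeta-a|\le R\delta$, then $|p(\zeta)|\le\|p\|_{a,R\delta}\le R^n\|p\|_{a,\delta}$.

2) If $p$ is monic with roots $z_l$, then $\|p\|_{a,\delta}\asymp\prod_l(\delta+|a-z_l|)$.

3) If $\delta\ge4m$ and $J\subset[a-2\delta,a+2\delta]$ is an interval of length at least $\delta/2$, then $\theta\sum_{s\in J}|p(s)|\asymp\delta\|p\|_{a,\delta}$ for all $0<\theta\le1$.

**Proof.** Part 1) is Taylor's formula. For 2), rescale to $a=0$, $\delta=1$, and use compactness of the set of linear factors of norm one. The lower bound in 3) follows by Lagrange interpolation at $m$ grid points with spacing $\asymp\delta$, averaged over their translates in $J$. The upper bound follows from 1). □

We use this lemma freely. Let $\mathcal Q$ be the set of monic polynomials in $\mathcal P$ with $m-1$ distinct positive integer roots. The next lemma is the classical conformal decomposition (Rockafellar, 1969).

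**Lemma 2.4.** Let $k\ge m$ be an integer. Every $p\in\mathcal P$ is a sum $\sum c_qq$ over $q\in\mathcal Q$ with roots in $[1,k]$, such that at each integer $j\in[1,k]$ every $c_qq(j)$ is zero or has the sign of $p(j)$. In particular $\sum|c_qq(j)|=|p(j)|$.

**Proof.** The polynomials with this sign property form a pointed polyhedral cone containing $p$. An extreme ray has $m-1$ active constraints, hence $m-1$ zeros in $\{1,\dots,k\}$. □

For $p\in\mathcal P$, let $P$ be the polynomial with $P(0)=0$ and $P(z)-P(z-1)=p(z)$.

**Lemma 2.5.** The map $p\mapsto\hat p$ extends to polynomials of degree $m$, and $\hat P(T)=\theta\sum_{0<s\le T}\hat p(s)$ at all times $T$. It has the form

$$\hat p(s)=p(s)+\sum_{i\ge2}\mu_i(s)p^{(i)}(s),\qquad \mu_2(s)=-\tfrac12(1-\theta)s, \tag{6}$$

where $\mu_i$ is a polynomial of degree at most $i/2$ with coefficients $O(1)$. If $\deg P\le3$ and $V=(1-\theta)k$, then

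$$P(k)=\hat P(k)+\tfrac12V\hat P''(k)+\tfrac16(2-\theta)V\hat P'''(k). \tag{7}$$

**Proof.** The map sends the coefficients of the generating function $(1+y)^{-z}$ to those of $(1+\theta y)^{-s/\theta}$. This defines the extension. It preserves values at $0$. The backward difference quotients with steps $1$ and $\theta$ multiply the respective series by $-y$, which gives the formula for $\hat P(T)$.

Substituting $1+y=e^{-\zeta}$, the map sends $e^{\zeta z}$ to $e^{s\psi(\zeta)}$, where

$$\psi(\zeta)=-\theta^{-1}\ln(1-\theta+\theta e^{-\zeta})=\zeta-\tfrac12(1-\theta)\zeta^2+\cdots.$$

The coefficients of $\psi$ are polynomials in $\theta$. Expanding $e^{s(\psi(\zeta)-\zeta)}$ gives (6). The inverse series $\zeta+\frac12(1-\theta)\zeta^2+\frac16(1-\theta)(2-\theta)\zeta^3+\cdots$ gives (7). □

**Lemma 2.6.** 1) $T_*\le C$ on $G(m)$.

2) Let $T\ge T_*(x_0)$ be a time, and let $x_t$ be reached in (3) with the constant input $+1$, where $t\le T$. If $p>0$ on $(-\infty,0]$, then

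$$\langle x_t,p\rangle\le\hat H_{T-t}(p). \tag{8}$$

**Proof.** 1) The map (6) is unipotent with bounded entries. Hence $H_m(p)\le C\|\hat p\|_{0,1}\le\hat H_{C'}(p)$, and (5) applies.

2) Since $A_\theta=(1-\theta)I+\theta A$, the value $\hat p(-n\theta)$ is a convex combination of $p(0),\dots,p(-n)$, so it is positive. If $\nu$ steers $x_0$ to the origin in time $T$, then

$$\langle x_t,p\rangle=\theta\sum_{0<s\le t}(\nu(s)-1)\hat p(s-t)+\theta\sum_{t<s\le T}\nu(s)\hat p(s-t).$$

The first sum is nonpositive. □

## 3. Synthesis function with filter factor and its stability

### 3.1. Exact synthesis function

We use the canonical representation of Desoer and Wing (1961), and include a proof for the chain of integrators.

**Definition 3.1.** Let $k\ge m$ be an integer and let $p\in\pm\mathcal Q$ have all roots less than $k$. The *cell* $(k,p)$ consists of the states represented by $u_1,\dots,u_k\in[-1,1]$ with

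$$u_jp(j)=|p(j)|\quad(j<k),\qquad u_kp(k)\ge0. \tag{9}$$

**Theorem 3.2.** Each $x$ is represented by exactly one sequence with $|u_j|\le w_{\tau(x)}(j)$, called its *plan*. It lies in a cell with $k=\max\{m,\lceil\tau(x)\rceil\}$. On any cell $(k,p)$ the plan is the sequence (9), it is affine in $x$, and

$$\langle x,p\rangle\ge H_{k-1}(p),\qquad k-m\le\tau(x)\le k. \tag{10}$$

**Proof.** If $\tau(x)\le m-1$, use $k=m$ and the roots $1,\dots,m-1$. Otherwise let $k=\lceil\tau(x)\rceil$. By Lemma 2.4, for $k-1<K\le k$ it suffices to test (5) on those $p\in\pm\mathcal Q$ with roots in $[1,k]$. The tests with $p(k)=0$ do not depend on $K$. So at $K=\tau(x)$ a test with $p(k)\ne0$ is an equality, which forces (9).

On any cell, $\langle x,p\rangle=H_K(p)$ with $K=k-1+|u_k|\ge\tau(x)$. This fixes every representing sequence bounded by $w_K$ off the $m-1$ roots. Interpolation in (4) fixes the remaining entries. Finally, if $k>m$, one of $k-m,\dots,k-1$ is not a root, and $|u_j|=1$ there. □

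The *synthesis function* is $f(x)=u_1$, the first entry of the plan. It is odd, continuous and piecewise affine, with finitely many pieces on each $G(k)$. The state $F(x)=Ax+bf(x)$ is represented by $u_2,u_3,\dots$, so

$$F(G(K))\subset G((K-1)_+). \tag{11}$$

Thus $f$ is time optimal for the design system. On $G(m)$ it is linear and $F^m=0$. Hence $f(x)=-\sum_{i<m}\binom mi x_{i+1}$ there, which is the linear law of (Xiao, 2018).

**Example 3.3.** Let $m=3$ and $x=(2,0,0)^T$. The representing sequences of length four are $(-1,1,1,-1)+a(1,-3,3,-1)$, and only $a=0$ is admissible. So every time optimal law takes the value $-1$ at $x$. Formula (197) of (Xiao, 2018), with $h=r=1$, gives $-1/3$. For this reason we work with $f$.

### 3.2. Global stability

**Definition 3.4.** The *filtered loop* is (3) with $u=f(x_t)$. Its *linear region* is $G(m)$, and its *settling time* $T_s(x_0)$ is the first time at which $x_t\in G(m)$.

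The filtered loop is an averaged iteration, in the sense of Mann (1953), of the time optimal loop:

$$x_{t+\theta}=(1-\theta)x_t+\theta F(x_t). \tag{12}$$

**Theorem 3.5.** For each integer $k\ge m$, the region $G(k)$ is invariant under the filtered loop, and $|x_t|\le C_ke^{-t/2}|x_0|$ on it, with $C_k$ independent of $n_0$. Hence the origin is globally asymptotically stable, and $T_s$ is bounded on $G(k)$ uniformly in $n_0$.

**Proof.** Invariance follows from (11), (12) and convexity. Let $\Lambda\ge1$ be a Lipschitz constant of $F$ on $G(k)$, and put

$$W(x)=\sum_{i=0}^{k-1}(2\Lambda)^i\operatorname{dist}(x,G(i)).$$

By (11), $\operatorname{dist}(F(x),G(i))\le\Lambda\operatorname{dist}(x,G(i+1))$. Therefore $W(F(x))\le W(x)/2$ on $G(k)$. Since $W$ is convex, $W(x_{t+\theta})\le(1-\theta/2)W(x_t)$. Also $|x|\le W(x)\le C_k|x|$, and $G(m)$ is a neighborhood of the origin. □

## 4. Time loss of the second-order system

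Let $m=2$, so that $\hat p=p$. The states with plans $\pm w_K$ form a polyline $x_2=\varphi(x_1)$ with vertices $\pm(k(k+1)/2,-k)$, and $\varphi$ is decreasing. The input that would put the next design state on this polyline is

$$u^*(x)=\varphi(x_1+x_2)-x_2.$$

The *band* $|u^*|\le1$ is the union of the cells with $p=\pm(z-1)$, and $f=u^*$ there. Elsewhere $|f|=1$. By continuity, $f$ is $u^*$ clipped to $[-1,1]$, which is $fsun()$.

**Lemma 4.1.** If $x$ is in the band and $\tau=\tau(x)>2$, then $T_s(x)=\tau+\frac{1-\theta}2\ln\tau+O(1)$.

**Proof.** By symmetry the plan is $(u_1,1,\dots,1,v)$, of length $k=\lceil\tau\rceil\ge3$. By (12), the next state is represented by a sequence whose entries at $1$, $k-1$, $k$ are

$$(1-\theta)u_1+\theta,\qquad 1-\theta(1-v),\qquad(1-\theta)v,$$

with ones in between. Adding $a(-1,\,k-1,\,2-k)$ to these entries does not change the state. Increase $a$ from $0$ until the second is $1$ or the third is $0$. Then $a\le\theta$, so the first remains admissible. Hence the next state is in the band, with a nonnegative tail. Let $\tau'$ be its value of $\tau$.

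Testing (12) with $z-1$ gives $H_{\tau'}(z-1)=H_\tau(z-1)-\theta(\tau-1)$. It follows that $\tau-\tau'=\theta+O(\theta/\tau)$ and $\tau-\tau'\ge\theta/2$. Now $H_K(z-1)=B(K)+\omega(K)$, where $B(K)=K(K-1)/2$, $\omega(K)=\{K\}(1-\{K\})/2$, and $\{K\}$ is the fractional part. Therefore

$$B(\tau')-B(\tau-\theta)=\tfrac12\theta(1-\theta)+\omega(\tau)-\omega(\tau').$$

The left side is $\tau(\tau'-\tau+\theta)+O(\theta/\tau)$. So $\tau+\frac{1-\theta}2\ln\tau+\omega(\tau)/\tau$ decreases by $\theta+O(\theta/\tau^2)$ in each step. The errors have a bounded sum until $\tau\le2$. □

**Theorem 4.2.** For $m=2$, all $n_0\ge1$ and all $T\ge1$,

$$\Delta(T)=\tfrac12(1-\theta)\ln T+O(1).$$

**Proof.** We first show that the loop cannot jump over the band. Let $u^*(x)>1$ and $y=x_1+x_2$. The next value of $y$ is $y+\theta(x_2+1)<y+\theta\varphi(y)$. Since $F$ preserves the polyline, $|\varphi(y+\varphi(y))-\varphi(y)|\le1$. By monotonicity, the next value of $u^*$ is at least $u^*(x)-1-\theta>-1$.

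Let $T=T_*(x_0)$ and, by symmetry, $u^*(x_0)\ge-1$. The input is $+1$ until the time $t_1$ of entry into the band. Before then $x_t$ lies in a cell with $p(1)>0$, so $\langle x_t,p\rangle>0$. Thus (8) gives $t_1\le T$. At time $t_1$, apply (8) with $p=1$ if the tail of the plan is nonnegative, and with $p=1-z$ otherwise. In both cases $\tau(x_{t_1})\le T-t_1+C$. Lemma 4.1 gives the upper bound.

For the lower bound take the plan $w_K$, where $K>2$ is a multiple of $\theta$. Its mass is $K$ and its first moment is $K(K+1)/2+\omega(K)$. In (3), the input $1$ on $(0,K]$ has mass $K$ and first moment $K(K+\theta)/2$. Delaying it by a time in $[1,2]$ adds at least $K$ to this moment. A convex combination of the two inputs therefore satisfies (4). Hence $T_*\le K+2$, and Lemma 4.1 applies. □

## 5. Settling time of the m-order system

The averaged region $(1-\theta)G(K)+\theta G(K-1)$ is in general larger than $G(K-\theta)$. We enlarge the regions so that $F$ still lowers $K$ by one, while averaging costs very little.

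### 5.1. Enlarged isochronous regions

Let $\varepsilon>0$ be small in terms of $m$, and let $L\ge L_0(m,\varepsilon)$ be large. The constants in Lemmas 5.2–5.4 do not depend on $\varepsilon$ or $L$.

**Definition 5.1.** Put $\ell=\varepsilon^2L$ and $\phi(y)=L-y+(y-m)_+^2/\ell$. For $q\in\mathcal Q$ with roots $z_l$, let $S_K(q)=\prod_l\phi(z_l-K)$. Define

$$\Omega(K,\alpha)=\{x:\ |\langle x,q\rangle|\le H_K(q)+\alpha S_K(q)\ \text{ for all }q\in\mathcal Q\}.$$

In the three lemmas below we assume

$$K\ge L,\qquad\varepsilon L\le\alpha\le2\varepsilon L,$$

and write $\kappa=\lceil K\rceil$ and $M=K+L$. Notice that $S_K(q)=q(M)$ when no root exceeds $K+m$.

**Lemma 5.2.** If $x\in\Omega(K,\alpha)$, then $\tau(x)\le K+C\varepsilon^{1/m}L$.

**Proof.** Let $(k,p)$ be a cell containing $x$, and put $\delta=\min\{k-1-\kappa,L\}$. We may assume $\delta\ge4m$. Decompose $p$ on $[1,\kappa]$ by Lemma 2.4. Summing over the integers in $(\kappa-\delta,\kappa]$ gives $\sum|c_q|\|q\|_{\kappa,\delta}\le C\|p\|_{\kappa,\delta}$. By (10),

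$$c\delta\|p\|_{\kappa,\delta}\le\langle x,p\rangle-H_K(p)\le\alpha\sum|c_q|q(M)\le C\alpha(L/\delta)^{m-1}\|p\|_{\kappa,\delta}.$$

Thus $\delta^m\le C\varepsilon L^m$. In particular $\delta<L$, and the claim follows. □

**Lemma 5.3.** With $\alpha'=\alpha+C\theta(1-\theta)/(\varepsilon L)$,

$$(1-\theta)\Omega(K,\alpha)+\theta\,\Omega(K-1,\alpha)\subset\Omega(K-\theta,\alpha').$$

**Proof.** The function $\phi$ is continuously differentiable, with $\phi\ge L/2$, $|y|\le C\phi(y)$, $\phi'^2\le4\phi/\ell$, and $0\le\phi''\le2/\ell$ almost everywhere. Hence $S_K(q)$ changes by a bounded factor on unit intervals of $K$, and its second derivative in $K$ is $O(S_K(q)/(\varepsilon L)^2)$. It follows that

$$(1-\theta)S_K+\theta S_{K-1}\le\bigl(1+C\theta(1-\theta)/(\varepsilon L)^2\bigr)S_{K-\theta}.$$

On $[K-1,K]$, the slopes of $H_\bullet(q)$ are among $|q(\kappa-1)|$ and $|q(\kappa)|$. Therefore

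$$(1-\theta)H_K+\theta H_{K-1}-H_{K-\theta}\le\theta(1-\theta)|q(\kappa)-q(\kappa-1)|\le C\theta(1-\theta)S_{K-\theta}/L.$$

Add this to $\alpha$ times the previous inequality. □

### 5.2. Action of the synthesis function

The next lemma is the main step. The feedback is defined by the regions $G(K)$, yet it also respects the enlarged regions.

**Lemma 5.4.** $F(\Omega(K,\alpha))\subset\Omega(K-1,\alpha)$.

**Proof.** Let $x\in\Omega(K,\alpha)$ have plan $u$, and let $k=\lceil\tau(x)\rceil$. Put

$$E(\pi)=\sum_{j\ge2}\bigl(u_j\pi(j)-w_K(j)|\pi(j)|\bigr),\qquad \beta=\sup_{q\in\mathcal Q,\ \pm}\frac{E(\pm q)}{S_K(q)}.$$

After shifting the variable by one, it suffices to prove $\beta\le\alpha$. Suppose $\beta>\alpha$.

*1) A maximizer.* Let $q\in\mathcal Q$ have a root $z=K+y$ with $y>8\ell$. Write $q_a$ for $q$ with this root replaced by $a$. Let $a$ be the least integer $\ge\kappa$, and $a'$ the least positive integer, that is not one of the other roots. Then $a\le K+m$, $a'<m$, and

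$$q=(1+\mu)q_a-\mu q_{a'},\qquad \mu=\frac{z-a}{a-a'}.$$

There is no cancellation at the integers of $[1,\kappa]$, so $E(\pm q)=(1+\mu)E(\pm q_a)+\mu E(\mp q_{a'})$. Moreover

$$(1+\mu)(M-a)+\mu(M-a')\le L+4y\le\phi(y).$$

So a positive ratio $E(\pm q)/S_K(q)$ is matched or exceeded by $q_a$ or $q_{a'}$. Hence $\beta$ is attained among the finitely many $q$ with roots at most $K+8\ell$. Replacing $x$ by $-x$ if necessary, fix such a $q$ with

$$E(q)=\beta S_K(q)=\beta'q(M),\qquad\text{where }\beta'\ge\beta.$$

Since $x\in\Omega(K,\alpha)$, we have $u_1q(1)<|q(1)|$. Thus

$$q(1)\ne0,\qquad u_1\ne(-1)^{m-1}. \tag{13}$$

Put $d=k-K$. We have $E(q)\le\sum_{K<j\le k}|q(j)|$. Lemma 5.2 gives $k<M$, so each term is at most $q(M)$. Consequently

$$\varepsilon L/2\le d\le C\varepsilon^{1/m}L,\qquad \beta'q(M)\le2d\|q\|_{\kappa,d}. \tag{14}$$

Set $\eta=\varepsilon^{1/m^2}$ and $\delta=\eta d$. Then $\delta\ge64\ell\ge64m$ and $(d/L)\eta^{1-m}\le C$.

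*2) Multipliers.* At the nonroots $j\ge2$ of $q$ put $v_j=w_K(j)\operatorname{sign}q(j)$. A linear functional on $\mathcal P$ that vanishes at $q$ is a combination of evaluations at the roots of $q$. We can therefore define $v_j$ at the roots so that, for all $\pi\in\mathcal P$,

$$E(\pi)=\beta'\pi(M)+\sum_{j\ge2}\bigl(v_j\pi(j)-w_K(j)|\pi(j)|\bigr). \tag{15}$$

Let $z\le\kappa-m$ be a root, and let $a$ be the nearest integer nonroot on either side of it. By (13), $1\le a\le\kappa$. Maximality gives $E(q_a)\le\beta S_K(q_a)=\beta'q_a(M)$. For $\pi=q_a$, every term of the sum in (15) vanishes except the one at $z$. Hence $v_zq_a(z)\le|q_a(z)|$. The two choices of $a$ give opposite signs of $q_a(z)$, so $|v_z|\le1$.

Let $Z$ be the set of remaining roots. They lie within $\delta/8$ of $\kappa$. Put $D(\pi)=\sum_{z\in Z}v_z\pi(z)$.

*3) The remaining multipliers are small.* We claim that

$$|D(\pi)|\le C\delta\|\pi\|_{\kappa,\delta}\qquad(\pi\in\mathcal P). \tag{16}$$

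Assume $Z\ne\emptyset$. Write $q=Q_0Q_1$, where $Q_1$ is monic and contains the $i\ge|Z|$ roots greater than $\kappa-\delta$. Take $\rho$ with $\deg\rho<i$ and $\|\rho\|_{\kappa,\delta}\le2^{-m}\delta^i$, and put $\pi=Q_0(Q_1+\rho)$.

For $j\le\kappa-2\delta$ we have $|\rho(j)|<((\kappa-j)/2)^i\le|Q_1(j)|$, so $\pi(j)$ has the sign of $q(j)$. Within $2\delta$ of $\kappa$ we have $|\pi|\le C\delta^iQ_0(\kappa)$. Thus (15) gives

$$E(\pi)\ge\beta'\pi(M)+D(Q_0\rho)-C\delta^{i+1}Q_0(\kappa). \tag{17}$$

Decompose $\pi=\sum c_gg$ on $[1,\kappa]$ by Lemma 2.4. By the definition of $\beta$,

$$E(\pi)\le\beta'\sum|c_g|g(M)=\beta'\pi(M)+2\beta'\sum_{c_g<0}|c_g|g(M). \tag{18}$$

Every $g$ that occurs vanishes at the roots of $Q_0$. If $c_g<0$, it also vanishes at $1$, because $\pi(1)$ has sign $(-1)^{m-1}$. Such a $g$ equals $(z-1)Q_0g_1$ with $\deg g_1=i-1$. At the integers $j\in(\kappa-\delta,\kappa]$ we have $M-1\le3(j-1)$ and

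$$\sum_{c_g<0}|c_g|(j-1)|g_1(j)|\le|Q_1(j)+\rho(j)|\le C\delta^i.$$

Lemma 2.3 and $Q_1(M)\ge(L/2)^i$ now give

$$\sum_{c_g<0}|c_g|g(M)\le CQ_0(M)\delta^i(L/\delta)^{i-1}\le C(\delta/L)q(M).$$

By (14), $\beta'q(M)\le Cd\eta^{1-m}\delta^iQ_0(\kappa)$. So the last term of (18) is at most $C\delta^{i+1}Q_0(\kappa)$. Comparing with (17) and using linearity in $\rho$, we obtain

$$|D(Q_0\rho)|\le C\delta Q_0(\kappa)\|\rho\|_{\kappa,\delta}\qquad(\deg\rho<i).$$

For arbitrary $\pi\in\mathcal P$, let $\rho$ be the polynomial of degree less than $|Z|$ that interpolates $\pi/Q_0$ on $Z$. On the complex disc of radius $\delta/2$ about $\kappa$, we have $|\pi/Q_0|\le C\|\pi\|_{\kappa,\delta}/Q_0(\kappa)$. Newton's formula and Cauchy's estimates give a bound of the same form for $\|\rho\|_{\kappa,\delta}$. Since $D(\pi)=D(Q_0\rho)$, (16) follows.

*4) Contradiction.* Let $(k,p)$ be a cell containing $x$. If $p\in-\mathcal Q$, put $\pi=p$. If $p\in\mathcal Q$, then (9) and (13) force $p(1)=0$, and we put $\pi(z)=p(z)(M-z)/(z-1)$. In both cases $\pi(M)\le0$, $u_j\pi(j)=|\pi(j)|$ for $2\le j<k$, and $u_k\pi(k)\ge0$. By (15) and (16),

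$$cd\|\pi\|_{\kappa,d}\le\sum_{\kappa<j<k}|\pi(j)|\le E(\pi)\le D(\pi)\le C\eta d\|\pi\|_{\kappa,d}.$$

This is impossible for small $\varepsilon$. □

### 5.3. Settling time

**Theorem 5.5.** For all $m\ge2$, $n_0\ge1$ and $x$,

$$T_s(x)\le\tau(x)+C\sqrt{(1-\theta)\tau(x)}+C. \tag{19}$$

For $m\ge3$, the state $a_k$ represented by $k$ ones has $\tau(a_k)=k$ and

$$T_s(a_k)+C\ge T_*(a_k)\ge k+(4^{1/3}-1)\sqrt{(1-\theta)k}. \tag{20}$$

**Proof.** Fix $\varepsilon$ as above. Put $\tau_0=\tau(x_0)$ and $L=L_0+C'\sqrt{(1-\theta)\tau_0}$, with $C'$ large. By Theorem 3.5 we may assume that $\tau_0$ exceeds a constant, so that $2L+1\le\tau_0/2$.

We have $x_0\in\Omega(\tau_0,\varepsilon L)$. For $t\le\tau_0-L$, Lemmas 5.3 and 5.4 and (12) give by induction

$$x_t\in\Omega\bigl(\tau_0-t,\ \varepsilon L+C(1-\theta)t/(\varepsilon L)\bigr).$$

The choice of $C'$ keeps the second parameter below $2\varepsilon L$. At the last such time, Lemma 5.2 gives $\tau(x_t)\le2L+1$. Hence

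$$T_s(x_0)\le\tau_0+\sup_{G(2L+1)}T_s.$$

Iterating with $2L+1\le\tau_0/2$ gives $T_s\le2\tau+C$ everywhere. Substituting this bound on the right gives (19).

For (20), let $V=(1-\theta)k$ and $\hat P(s)=(s-k+\sqrt V)^3-(\sqrt V-k)^3$. This function is increasing, so $\hat p\ge0$. By (5), $P(k)=\langle a_k,p\rangle\le\hat P(T_*)$. Formula (7) yields $(T_*-k+\sqrt V)^3\ge4V^{3/2}$. The first inequality in (20) follows from Lemma 2.6, and $\tau(a_k)=k$ follows by testing with $p=1$. □

## 6. Time loss of the m-order system

Let $m\ge3$ and

$$\gamma=\max\left\{\frac12,\ \frac{m-3}{m-2}\right\}.$$

For $m\ge4$, Theorem 5.5 alone does not give the right loss. We shall see that $\tau$ can exceed $T_*$ by the larger amount $cT_*^{(m-2)/(m-1)}$. The loop recovers this excess, down to $O(T_*^\gamma)$, while its input is still saturated.

### 6.1. Comparison of the two systems

Let $p\in\mathcal P$ be monic of degree $n$ with real roots $1\le z_1\le\dots\le z_n\le k$, and let $1\le d\le k$. Put $Y_l=d+k-z_l\in[d,2k]$ and $\Pi=\prod Y_l$. Then

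$$\|p'\|_{z_l,d}\le C\prod_{l'\ne l}(d+|z_l-z_{l'}|)\le C\prod_{l'\ne l}\max\{Y_l,Y_{l'}\}\le C\frac{\Pi}{Y_l}\Bigl(\frac{Y_l}d\Bigr)^{n-l}.$$

Consequently

$$\|p'\|_{z_n,d}\le C\Pi/d,\qquad \|p'\|_{z_{n-e},d}\le C\Pi k^{e-1}/d^{e}\quad(1\le e<n). \tag{21}$$

**Lemma 6.1.** There is a constant $C_1$ with the following property. Let $k\ge m$ be an integer, and let $0\ne p\in\mathcal P$ have all its roots in $[1,k]$. Suppose that $H_{k-1}(p)\le\hat H_T(p)$ at a time $T\ge0$, and that $d=k-T\ge C_1k^\gamma$. Then $m\ge4$, $\deg p=m-1$, and the least root satisfies

$$z_1\ge c\,d^{m-1}/k^{m-3}>1. \tag{22}$$

**Proof.** Take $p$ monic. Let $\bar P$ be the piecewise linear interpolant of $P$ at the integers. Its variation on $[0,T]$ is $H_T(p)$. Since $P'$ is $p$ plus a fixed combination of derivatives of $p$, formula (6) gives

$$|\hat P(s)-\bar P(s)|\le CR(s),\qquad R(s)=(1+s)\|p'\|_{s,\sqrt{1+s}}\qquad(s\ge0).$$

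By Lemma 2.5, $\hat H_T(p)$ is a sum of absolute increments of $\hat P$ over at most $m$ consecutive intervals. Their interior endpoints are within $\theta$ of zeros of $\hat p$ in $[0,T]$.

By (6), such a zero $s$ is within $C\sqrt{1+s}$ of a root $z_l$, because $|p^{(i)}(s)/p(s)|\le(m/\min_l|s-z_l|)^i$. At the corresponding endpoint, $R\le Cz_l\|p'\|_{z_l,d}$, since $d\ge\sqrt k$. Also $R(T)\le Ck\Pi/d$, and $\hat P(0)=\bar P(0)$. Thus

$$cd\Pi\le H_{k-1}(p)-H_T(p)\le\hat H_T(p)-H_T(p)\le Ck\Pi/d+C\sum_lz_l\|p'\|_{z_l,d}.$$

By (21),

$$c\le\frac k{d^2}+\sum_{e=1}^{n-1}\frac{z_{n-e}k^{e-1}}{d^{e+1}}.$$

The first term, and every term with $e\le\max\{1,m-3\}$, is at most $1/C_1$. For large $C_1$, the term with $e=m-2\ge2$ must therefore be present and at least $c/2$. This gives (22). □

Apply the lemma to a cell containing $x$, and use $z_1\le k$. It follows that

$$\tau(x)\le C(1+T_*(x)). \tag{23}$$

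**Lemma 6.2.** If $k=\lceil\tau(x)\rceil\ge m$, then $\tau(y)\ge k-Ck^\gamma$ for every $y$ on the segment from $x$ to $F(x)$.

**Proof.** Let $(k,p)$ be a cell containing $x$. We may assume $d=k-\tau(y)\ge4m$. In

$$\langle F(x)-x,p\rangle=\sum_j(u_{j+1}-u_j)p(j),$$

only indices within one of a root or of $k$ contribute. Hence

$$cd\Pi\le H_{k-1}(p)-H_{\tau(y)}(p)\le\langle x-y,p\rangle\le C\Pi+C\sum_l\|p'\|_{z_l,d}.$$

By (21), $d\le Ck^{(m-3)/(m-1)}\le Ck^\gamma$. □

### 6.2. The first saturated phase

**Lemma 6.3.** There is a constant $C_2$ with the following property. Let $T\ge\max\{1,T_*(x_0)\}$ be a time, and let $t_1$ be the first time at which the filtered loop satisfies

$$\tau(x_t)\le T-t+C_2T^\gamma.$$

Then $t_1\le T$, and the input before $t_1$ is constantly $+1$ or constantly $-1$.

**Proof.** Call a cell $(k,p)$ positive or negative according to the sign of $p(0)$. By symmetry, $x_0$ lies in a positive cell. By (23), invariance and (10), all cells met below have $k\le CT$.

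Suppose that $t<t_1$, $t\le T$, all earlier inputs are $+1$, and $x_t$ lies in a positive cell $(k,p)$. For large $C_2$ we have $k>m$, so (8) and (10) give

$$0<H_{k-1}(p)\le\hat H_{T-t}(p).$$

Thus $t<T$. Lemma 6.1 gives $p(1)>0$, so $f(x_t)=1$. It remains to show that $x_{t+\theta}$ lies in a positive cell.

Inequality (8) now holds at both $t$ and $t+\theta$. Therefore every $y$ between $x_t$ and $x_{t+\theta}$ satisfies

$$\langle y,\pi\rangle\le\hat H_{T-t}(\pi)\quad\text{whenever }\pi>0\text{ on }(-\infty,0]. \tag{24}$$

By Lemma 6.2, $\tau(y)\ge T-t+(C_2-C)T^\gamma$. So every cell meeting the segment has $k-(T-t)\ge C_1k^\gamma$. As before, $f(y)=1$ whenever $y$ lies in a positive cell.

Suppose that $x_{t+\theta}$ lies in no positive cell. The cells are closed and finitely many meet the segment. Hence some $y$ lies in both a positive cell and a negative cell $(k,p)$. Since $f(y)=1$, (9) forces $p(1)=0$.

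The polynomial $\pi=p/(z-1)$ is positive on $(-\infty,1]$, and it has the sign of $p$ on $[2,\infty)$. Thus $\langle y,\pi\rangle\ge H_{k-1}(\pi)$. Together with (24), this contradicts Lemma 6.1, because $\deg\pi=m-2$. □

### 6.3. Exact order of the time loss

**Theorem 6.4.** Let $m\ge3$.

1) For all $n_0\ge1$ and $T\ge1$, $\ \Delta(T)\le CT^\gamma$.

2) For every $n_0>1$ there are $c_0,T_0>0$, depending on $m$ and $n_0$, such that $\Delta(T)\ge c_0T^\gamma$ for $T\ge T_0$. If $m\ge4$, they can be chosen independently of $n_0\ge2$.

**Proof of 1).** With $T$ and $t_1$ as in Lemma 6.3, Theorem 5.5 gives

$$T_s(x_0)\le t_1+T_s(x_{t_1})\le T+CT^\gamma.$$

Take the least admissible $T$. □

**Proof of 2) for $m\ge4$.** Here constants may also depend on a positive lower bound for $1-\theta$. Since $\Delta$ is nondecreasing, we may take $T$ to be a large multiple of $4\theta$. Let $\rho>0$ be a small constant. Let $x_0$ be the state steered to the origin by

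$$\nu=1-\rho\ \text{ on }(0,1],\qquad \nu=1\ \text{ on }(1,T/2],\qquad \nu=-1\ \text{ on }(T/2,T].$$

Then $T_*(x_0)\le T$. We show that the loop omits the small initial correction and applies $+1$ until time $T/4$.

For $t\le T/4$ let $y_t$ be reached from $x_0$ with the input $+1$. Put $a=T/2-t$, $a'=T-t$ and $p(z)=(a-z)(a'-z)^{m-2}$. Then

$$\langle y_t,p\rangle=2\hat P(a)-\hat P(a')+O(\rho T^{m-1}),\qquad H_{a'}(p)=2P(a)-P(a')+O(T^{m-2}).$$

Apply (6) to $P$. The terms with $i\ge3$ are $O(T^{m-2})$, and $p'(a')=0$. Therefore

$$\hat P(a)-P(a)=\tfrac12(1-\theta)a(T/2)^{m-2}+O(T^{m-2}),\qquad \hat P(a')-P(a')=O(T^{m-2}).$$

For small $\rho$ and large $T$ we obtain

$$\langle y_t,p\rangle\ge H_{a'}(p)+cT^{m-1}. \tag{25}$$

Since $H_{a'+d}(p)-H_{a'}(p)\le C(T+d)(d+1)^{m-1}$ for $d\ge0$, it follows that

$$\tau(y_t)\ge T-t+cT^{(m-2)/(m-1)}\qquad(t\le T/4). \tag{26}$$

This exponent exceeds $\gamma$.

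Take $t=0$ and $k=\lceil\tau(x_0)\rceil\asymp T$. Apply Lemma 6.1 to a cell of $x_0$ with this $k$. Its least root satisfies $cT\le z_1\le k$, and $(k-T)^{m-1}\le CT^{m-2}$. In particular $f(x_0)=\pm1$. If $f(x_0)=-1$, the plan begins with at least $cT$ entries $-1$. For our test polynomial $p$ this gives

$$\langle x_0,p\rangle\le H_k(p)-cT^m\le H_T(p)+CT^{m-1}-cT^m,$$

contrary to (25). Hence $f(x_0)=1$. Lemma 6.3 and (26) now show that $x_t=y_t$ for all $t\le T/4$.

Follow the loop until it enters $G(m)$, and finish by Lemma 2.6. This gives an input $\nu'$, equal to $1$ on $(0,T/4]$, that steers $x_0$ to the origin by time $T+d$, where $0\le d\le(T_s(x_0)+C-T)_+$. Put

$$g(s)=(s-T/4)(T/2-s)(T-s)^{m-3}.$$

By (4), $\theta\sum_s(\nu-\nu')g=0$. The interval $(0,1]$ contributes at least $cT^{m-1}$, and every term in $(1,T]$ is nonnegative. Therefore

$$cT^{m-1}\le\theta\sum_{T<s\le T+d}|g(s)|\le(T+d)^2d^{m-2}.$$

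Thus $d\ge cT^{(m-3)/(m-2)}$. □

**Proof of 2) for $m=3$.** Fix $\theta<1$ and let $k\to\infty$. Put $V=(1-\theta)k$ and $\rho=\frac{31}{128}V^{3/2}/k^2$. Let $x_0$ be represented by $(1-\rho,1,\dots,1)$, of length $k$. It lies in the cell with roots $1,2$, so $f(x_0)=1-\rho$.

Write $\xi=(s-k)/\sqrt V$. For $\hat p=1,\xi,\xi^2$, formula (7) and $\langle x_0,p\rangle=P(k)-\rho p(1)$ give, respectively,

$$V^{-1/2}\bigl(\langle x_0,p\rangle-\hat P(k)\bigr)\longrightarrow0,\quad\tfrac12,\quad-\tfrac{31}{128}.$$

These numbers equal $\int_0^{1/2}\xi^i\,d\xi-2\int_{-7/8}^{-5/8}\xi^i\,d\xi$ for $i=0,1,2$. Let $T$ be the time nearest to $k+\sqrt V/2$, and put $g=(\xi+\frac58)(\xi+\frac78)$. By Riemann sums, uniformly in $p$,

$$\langle x_0,p\rangle=\theta\sum_{0<s\le T}\operatorname{sign}g(s)\,\hat p(s)+o(\sqrt V)\|\hat p\|_{k,\sqrt V}. \tag{27}$$

For any fixed $a>0$, Lemma 2.3 shows that the error is eventually at most $\hat H_{T+a\sqrt V}(p)-\hat H_T(p)$. Hence $T_*(x_0)\le T+o(\sqrt V)$.

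The input of the loop, completed by Lemma 2.6, starts with $1-\rho$ and reaches the origin at a time $T'\le T_s(x_0)+C$. Taking $\hat p=g$ in (4) and (27) gives

$$\hat H_{T'}(p)-\hat H_T(p)\ge\theta\rho\,g(\theta)-o(\sqrt V)=\bigl(\tfrac{31}{128}\theta-o(1)\bigr)\sqrt V.$$

Since $g$ is bounded on $[T,T+\sqrt V]$, we get $T'\ge T+c\theta\sqrt V$. As $T\sim k$ and $\Delta$ is nondecreasing, the claim follows. □

## 7. Conclusion

The filter factor averages the exact time optimal loop with the identity, and this preserves global stability at every order. In the original time units, the worst time loss on long transfers is $\frac12(n_0-1)h\ln(T/(n_0h))+O(n_0h)$ for $m=2$. For $m\ge4$ and $n_0\ge2$ it has exact order $(n_0h)^{1/(m-2)}T^{(m-3)/(m-2)}$. For $m=3$ it has order $\sqrt T$ for each fixed $n_0>1$, but our lower bound is not uniform in $n_0$. The dependence on $n_0$ in that case, and the effect of noise and moving targets, are not determined here.
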